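# How fast must the convergent Indian buffet process converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the convergent Indian buffet process (CIBP), the expected number $\mathsf EK^+$ of features among $p$ objects increases to a finite limit $\gamma$. We show that, in a sparse factor model, the gap $\gamma-\mathsf EK^+$ decides whether the posterior counts the factors correctly. For $n$ observations and loading matrices with at most $s$ nonzero rows and rank at most $r$, where $1\ll r\ll s$, uniform posterior consistency has a sharp threshold. In the simplest regime it lies at
$$\gamma-\mathsf EK^+=(p\sqrt n)^{-c_*sr},\qquad c_*=\max_{0\le x\le1}\Big(x-\frac{x^2}2-\frac{x^4}4-\frac{x^8}8-\cdots\Big)\approx0.3902 .$$
The constant comes from an extremal property of the Haar basis. Below the threshold, we find the order of the worst-case number of spurious factors. Above it, we find the weakest single factor that the posterior detects, which is stronger than the minimax boundary by a factor of order $\sqrt r$. The results also hold for the two-parameter Indian buffet process.

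## 1 Introduction

This paper determines which CIBP priors recover the number of factors uniformly in a sparse factor model. The CIBP was proposed by Ohn [10] as a variant of the Indian buffet process (IBP) [8] whose expected number of features stays bounded. It is a Poisson mixture of beta–Bernoulli models, so it belongs to the class characterized in [1]. A simulation in [10] suggests that it overestimates the number of factors less than the IBP does. We ask how fast the convergence must be to guarantee a correct count.

The theory known to us gives sufficient conditions. Ročková and George [13] bound the posterior number of factors under an IBP prior by a quantity much larger than the truth. Ohn and Kim [11] prove consistency for column-sparse loadings under a two-parameter IBP whose very small mass is chosen from the true sparsity. Other consistency results use priors with orthogonal columns [6] or a common row support [12]. Simulations in [12] show IBP priors overestimating when the mass is too large and underestimating when it is too small. We know of no matching necessary condition, even up to order.

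We obtain the threshold with its leading constant. Counting the parameters of one column suggests that a penalty of order $s\log p$ per column should suffice. The correct order is $r$ times larger. An extra column can make all the other columns sparser, and a buffet prior rewards every zero. We show that one extra column can save $(c_*+o(1))sr$ nonzero loadings, and no more.

### 1.1 Model and prior

The observations $Y=(Y_1,\dots,Y_n)$ are modelled as independent draws from $\mathcal N_p(0,BB^\top+\sigma^2I)$.

**Definition 1 (Spike and slab CIBP [10]).** Let $\gamma,\alpha>0$ and $\kappa\ge0$. Draw a $\mathrm{Poisson}(\gamma)$ number of independent columns. For each column draw $\theta\sim\mathrm{Beta}(\alpha,\kappa+1)$. Given $\theta$, its $p$ entries are independent, and each is drawn from a density $\phi$ with probability $\theta$ and is zero otherwise. The $K^+$ nonzero columns form $B$.

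The slab $\phi$ is fixed, bounded, and bounded away from zero on compact sets. This covers the normal and Laplace slabs. Independently, $\sigma^2$ has a fixed inverse gamma prior. We write $\Pi$ for the joint prior.

By Proposition 2.1 of [10],
$$A:=-\log(\gamma-\mathsf EK^+)=-\log\gamma+\sum_{j=1}^p\log\Big(1+\frac{\alpha}{\kappa+j}\Big).$$
We also put
$$\ell:=\log\frac{(p+\kappa)\sqrt n}{\alpha+s},\qquad M:=sr\ell .$$
We will see that $A$ is the price of a column and $\ell$ is the price of a nonzero loading.

### 1.2 Organization

Section 2 states the results on the posterior. Section 3 relates the posterior to a sparse factorization problem and states two extremal inequalities. Sections 4 and 5 contain the proofs, and Section 6 lists what remains open.

### 1.3 Notation

Let $[m]=\{1,\dots,m\}$. The spectral norm, Frobenius norm and number of nonzero entries are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_0$. Limits are taken as $n\to\infty$, and $C$ denotes constants independent of $n$. Define
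$$F(x):=\sum_{i\ge1}2^{-i}x^{2^i},\qquad c_*:=\max_{0\le x\le1}\{x-F(x)\}.$$
The maximum is attained at the root $x_*\approx0.6586$ of $x+x^3+x^7+x^{15}+\cdots=1$.

## 2 Properties of the posterior

Fix $L\ge2$. The quantities $p,s,r,\gamma,\alpha,\kappa$ may all depend on $n$. The following assumption is in force throughout.

**Assumption 1.**

1. $r\to\infty$, $\ r/s\to0$, $\ sr^2\le p^{1-1/L}$, $\ n\le p^L$ and $sr^6\log p=o(n)$.
2. $\gamma\le L$, $\ 1/L\le\alpha\le Lsr$, $\ \kappa\le p^L$ and $A=O(sr\log p)$.

In particular, $\ell\asymp\log p$ and $A\ge-\log L$.

The data are drawn from $\mathcal N_p(0,\Sigma_0)$, with expectation $\mathsf E_0$. Let $\bar{\mathcal C}$ be the class of matrices $\Sigma_0=G_0+\sigma_0^2I$ such that $\sigma_0^2\in[1/L,L]$ and $G_0$ is positive semidefinite, has at most $s$ nonzero rows, has rank $r_0\le r$, and satisfies $\|G_0\|\le L$. Let $\mathcal C$ be the subclass in which every nonzero eigenvalue of $G_0$ is at least $1/L$.

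### 2.1 Threshold for consistency

**Theorem 2.1.**

(i) If $\liminf A/M>c_*$, then $\inf_{\Sigma_0\in\mathcal C}\mathsf E_0\Pi(K^+=r_0\mid Y)\to1$.

(ii) If $\limsup A/M<c_*$, there is a sequence $\Sigma_0\in\mathcal C$ with $r_0=r$ such that $\mathsf E_0\Pi(K^+>r\mid Y)\to1$.

For example, let $\gamma$ and $\kappa$ be fixed and $s=p^{o(1)}$. Then $A\sim\alpha\log p$ and $\ell\sim\log(p\sqrt n)$, so the transition occurs at
$$\alpha= c_*\,sr\Big(1+\frac{\log n}{2\log p}\Big).$$
The limiting number of features $\gamma$ does not appear.

### 2.2 Number of spurious factors

Below the threshold, the worst-case excess is of order $M/A$, in the following sense.

**Theorem 2.2.** Fix an integer $k\ge1$.

(i) If $\liminf A/M>1/k$, then $\inf_{\Sigma_0\in\mathcal C}\mathsf E_0\Pi(r_0\le K^+<r_0+k\mid Y)\to1$.

(ii) If $\limsup A/M<1/\{e(k+1)\}$ and $sr^{4k+2}\log p=o(n)$, there is a sequence $\Sigma_0\in\mathcal C$ with $r_0=r$ such that $\mathsf E_0\Pi(K^+\ge r+k\mid Y)\to1$.

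If all three hyperparameters are fixed, then $A=O(\log p)$. Part (ii) then applies for every $k$, after replacing $r$ by a more slowly growing sequence, so the worst-case excess is unbounded. This does not conflict with the simulation in [10], which uses random loadings of fixed size.

### 2.3 Detection of a weak factor

A large price per column has a statistical cost, which we can also compute.

**Theorem 2.3.** Suppose that $\liminf A/M>0$. Let $\Sigma_0=\lambda vv^\top+\sigma_0^2I\in\bar{\mathcal C}$, with $\lambda>0$ and $\|v\|=1$, and put $D=n\lambda^2/\{4(\sigma_0^2+\lambda)^2\}$.

(i) If $\limsup D/A<1$, then $\mathsf E_0\Pi(K^+=0\mid Y)\to1$.

(ii) If $\liminf D/A>1$, then $\mathsf E_0\Pi(K^+=1\mid Y)\to1$.

By Theorem 2.1(ii) along subsequences, uniform consistency on $\mathcal C$ forces $\liminf A/M\ge c_*$. Such a prior therefore misses a single factor whenever, for some fixed $\epsilon>0$,
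$$\lambda\le(2-\epsilon)\,\sigma_0^2\sqrt{c_*sr\ell/n}.$$
For known noise variance and sparsity and a bounded condition number, the minimax boundary for rank detection has order $\sqrt{s\log(ep/s)/n}$ [2, Theorems 2 and 5]. Thus every uniformly consistent tuning allowed by Assumption 1 loses a factor of order $\sqrt r$.

### 2.4 Extension to the two-parameter IBP

Letting $\alpha\to0$ with $\gamma\alpha\to\omega$ gives the two-parameter IBP in which object $j$ introduces $\mathrm{Poisson}(\omega/(j+\kappa))$ new features.

**Corollary 2.4.** Theorems 2.1–2.3 hold for this IBP, with $A:=-\log\omega$ and with $\alpha=0$ in the definition of $\ell$. The conditions on $\gamma$ and $\alpha$ in Assumption 1 are replaced by $\omega\le L$.

## 3 Variational representation

The proofs for this section are given in Section 5.

### 3.1 A penalized criterion

Fix a sequence $\Sigma_0\in\bar{\mathcal C}$ and a set $S$ of $s$ indices containing the nonzero rows of $G_0$. We identify matrices on $S$ with their extensions by zero. For symmetric $\Delta$, let
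$$Q(\Delta):=\tfrac14\big\|\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}\big\|_F^2\asymp\|\Delta\|_F^2 .$$
For $X\in\mathbb R^{s\times K}$, define
$$H(X):=nQ(XX^\top-G_0)+AK+\ell\|X\|_0,\qquad H_K:=\inf_{X\in\mathbb R^{s\times K}}H(X).$$
This is a deterministic analogue of the extended BIC [3]. Padding an $s\times r_0$ factor of $G_0$ with zeros gives
$$H_K\le AK+M\qquad(K\ge r_0).\tag{3.1}$$

**Proposition 3.1.** Fix an integer $k\ge1$. Let $X_*$ be a sequence of matrices with $s$ rows and at most $r+k$ columns such that $nQ(X_*X_*^\top-G_0)=O(M)$. The following hold with probability tending to one.

(a) If $\Sigma_0\in\mathcal C$, then $\Pi(K^+<r_0\mid Y)=o(1)$, and for $r_0\le K\le r_0+k$,
$$\Pi(K^+=K\mid Y)\le e^{H(X_*)-H_K+o(M)}+o(1).$$

(b) If $\liminf A/M>0$, then for any given $K\le r+k$,
$$\Pi(K^+\ge K\mid Y)\le e^{H(X_*)-AK+o(M)}+o(1).$$

(c) $\ \Pi(K^+=0\mid Y)\le e^{H(X_*)-(1-o(1))nQ(G_0)+o(M)}+o(1)$.

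### 3.2 The cost of removing a column

To compare $H_K$ with $H_{K-1}$, we need to know how many zeros are lost when one direction is projected out of a sparse matrix.

**Proposition 3.2.** For every $X\in\mathbb R^{s\times K}$ and unit vector $w\in\mathbb R^K$, there is a matrix $U$ whose columns are an orthonormal basis of $w^\perp$ and which satisfies
$$\|XU\|_0\le\|X\|_0+c_*sK+Cs\sqrt K,$$
where $C$ is an absolute constant.

The proof uses a randomly permuted Haar basis. The next inequality will show that no other choice improves the constant.

**Proposition 3.3.** Let the rows of $V\in\mathbb R^{K\times(K-1)}$ have pairwise negative inner products, and let $m_l$ be the number of nonzero entries in column $l$. Then
$$\sum_{l=1}^{K-1}x^{m_l}\le KF(x)\qquad\text{for all }x\in(0,1).$$

When $K$ is a power of two, the Haar basis of the vectors summing to zero has $K/2^i$ members with support size $2^i$. Hence the inequality is asymptotically attained for all $x$ at once.

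Cheon and Shader [4, 5] connected the Haar basis with the total number of nonzero entries of an orthogonal matrix having a full column. Here we need to control the distribution of the support sizes. Our proof adapts the random deletion argument for Hansel's inequality on covering a complete graph by bipartite graphs [9].

It is essential that the posterior tolerates approximate factorizations. Suppose that $Xw=0$ exactly. A Householder reflection along $w\pm e_i$ then annihilates column $i$ and changes only the rows where that column is nonzero. If row $j$ has $d_j$ nonzero entries, the increase in $\|X\|_0$, averaged over $i$, is at most $\sum_jd_j(K-d_j)/K\le sK/4$. So exact factorizations with one extra column cannot produce $c_*$.

Finally, we describe the approximate factorizations.

**Lemma 3.4.** Let $\Sigma_0\in\mathcal C$ and $G_0=X_0X_0^\top$ with $X_0\in\mathbb R^{s\times r_0}$. Suppose that $X\in\mathbb R^{s\times K}$, $K\ge r_0$ and $\|XX^\top-G_0\|_F\le\varepsilon\le1/(2L)$. Then there are an orthogonal $K\times K$ matrix $O$ and a matrix $N\in\mathbb R^{s\times(K-r_0)}$ with $\|N\|\le1$ such that
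$$\|X-(X_0,N)O\|_F\le C\varepsilon .$$

## 4 Proofs for Section 2

For the uniform statements, it suffices to prove convergence in probability along every sequence $\Sigma_0\in\mathcal C$.

### 4.1 Proof of Theorems 2.1(i) and 2.2(i)

Take $X_*$ with $r_0$ columns and $H(X_*)\le H_{r_0}+1$. By (3.1), it is admissible in Proposition 3.1. Part (a) excludes $K^+<r_0$, and part (b) gives
$$\Pi(K^+\ge r_0+k\mid Y)\le e^{M-kA+o(M)}+o(1).$$
This proves Theorem 2.2(i). Since $c_*>1/3$, only $K\in\{r_0+1,r_0+2\}$ remains to be excluded in Theorem 2.1(i).

Let $X\in\mathbb R^{s\times K}$. In an eigenbasis of $G_0$, split its rows into $X_a$ and $X_b$, corresponding to the range and the kernel of $G_0$. Since $K>r_0$, there is a unit vector $w$ with $X_aw=0$. Apply Proposition 3.2 to $w$ and to $X$ in the original coordinates.

The matrix $XUU^\top X^\top=XX^\top-Xww^\top X^\top$ differs from $XX^\top$ only in the kernel block. There $X_bX_b^\top$ is replaced by the smaller positive semidefinite matrix $X_b(I-ww^\top)X_b^\top$. On that block $G_0=0$ and $\Sigma_0=\sigma_0^2I$, so the term $Q$ does not increase. Taking the infimum over $X$ gives
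$$H_K-H_{K-1}\ge A-(c_*+o(1))M .$$
The right side is at least a positive multiple of $M$, and Proposition 3.1(a) finishes the proof. ∎

### 4.2 Proof of Theorems 2.1(ii) and 2.2(ii)

Both proofs use the following construction, with fixed $k\ge1$ and $x\in(0,1)$ and with $sr^{4k+2}\log p=o(n)$. For $k=1$ the last condition is part of Assumption 1.

**Construction.** Put $K=r+k$ and
$$a=\Big(\frac{\log p}{ns}\Big)^{1/4},\qquad\delta=\tfrac12K^{-k-1/2},\qquad\zeta=\Big(\frac{sr^{4k+2}\log p}{n}\Big)^{1/8},\qquad t=\zeta\delta .$$
Let $\mathcal W\subset\mathbb R^K$ consist of the vectors $(\pi(i/K))_{i\in[K]}$, where $\pi$ is a polynomial of degree less than $k$. Let $P$ be the orthogonal projection onto $\mathcal W$, and let the columns of $U_0\in\mathbb R^{K\times r}$ be an orthonormal basis of $\mathcal W^\perp$. For $v\in\mathbb R^K$, write $m(v)=\#\{i:|v_i|>\delta\}$.

There is a matrix $\Gamma\in[-1,1]^{(s-r)\times K}$, with rows $g_j^\top$, such that
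$$\|\Gamma\|_0\le(1-x+o(1))sr,\qquad\|\Gamma P\|_F^2\le ks,\tag{4.1}$$
and, uniformly in $v\in\mathbb R^K$,
$$\#\{j:|g_j^\top v|\le\sqrt k\,t\}\le s\,\big(x^{m(v)}+o(1)\big).\tag{4.2}$$

To see this, draw the entries independently, equal to zero with probability $x$ and uniform on $[-1,1]$ otherwise. The first bound in (4.1) holds with probability tending to one. The second holds with probability at least $2/3$, by Markov's inequality.

Conditionally on $g_j$ being nonzero at some coordinate with $|v_i|>\delta$, the variable $g_j^\top v$ has density at most $1/(2\delta)$. Thus
$$\mathsf P(|g_j^\top v|\le\sqrt k\,t)\le x^{m(v)}+\sqrt k\,\zeta .$$
The sets $\{g:|g^\top v|\le\sqrt k\,t\}$ are intersections of two half-spaces, so they form a class of VC dimension $O(K)=o(s)$. By the Vapnik–Chervonenkis inequality [14], their empirical frequencies are uniformly within $o(1)$ of their probabilities, with probability tending to one. This gives (4.2).

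Now define
$$X_*=\begin{pmatrix}U_0^\top\\ a\Gamma\end{pmatrix},\qquad X_0=X_*U_0=\begin{pmatrix}I_r\\ a\Gamma U_0\end{pmatrix},\qquad G_0=X_0X_0^\top,\qquad\sigma_0=1 .$$
Since $a^2\|\Gamma\|^2\le a^2sK\to0$, the $r$ nonzero eigenvalues of $G_0$ tend to one. Hence $\Sigma_0\in\mathcal C$ for large $n$.

The matrix $X_*X_*^\top-G_0=X_*PX_*^\top$ has Frobenius norm at most $a^2ks$. Therefore $nQ(X_*X_*^\top-G_0)\le k^2s\log p=o(M)$, and
$$H(X_*)\le A(r+k)+(1-x+o(1))M.\tag{4.3}$$

**Matrices with fewer columns.** Let $K'=r+k'$ with $0\le k'<k$, and let $X\in\mathbb R^{s\times K'}$. If $nQ(XX^\top-G_0)>M$, then $H(X)\ge AK'+M$, which is enough for both bounds below.

Otherwise, Lemma 3.4 gives $\tilde X=(X_0,N)O$ with $\|X-\tilde X\|_F^2\le CM/n$. For $j\in[s-r]$, put
$$Z_j=\{i\in[K']:|\tilde X_{r+j,i}|\le at\}.$$
The number of positions where $X$ vanishes but $\tilde X$ exceeds $at$ in modulus is at most $CM/(na^2t^2)\le C\zeta^2sr$. The first $r$ rows contain only $o(sr)$ positions. Hence
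$$\|X\|_0\ge sr-\sum_j|Z_j|-o(sr).\tag{4.4}$$

**Completion of Theorem 2.1(ii).** Take $k=1$ and $x=x_*$, so that $K'=r$. The lower block of $\tilde X$ is $a\Gamma U$, where $U=U_0O$. Since $UU^\top=I-P$, distinct rows of $U$ have inner product $-1/K$, and each row has norm at most one.

Obtain $V$ from $U$ by setting all entries of modulus at most $\delta$ to zero. This changes each inner product by at most $2\delta\sqrt r<1/K$, so Proposition 3.3 applies to $V$. Using (4.2) for the columns $u_l$ of $U$, we get
$$\sum_j|Z_j|\le s\sum_{l=1}^r\big(x_*^{m(u_l)}+o(1)\big)\le(F(x_*)+o(1))sr .$$
By (4.4), $H_r\ge Ar+(1-F(x_*)-o(1))M$. With (4.3), this gives
$$H_r-H(X_*)\ge c_*M-A-o(M).$$
Proposition 3.1(a) now excludes $K^+\le r$. ∎

**Completion of Theorem 2.2(ii).** Take $x=1/e$. We first show that every unit vector $v\in\mathcal W^\perp$ has $m(v)\ge k+1$.

Suppose not, and choose $i_0$ with $|v_{i_0}|\ge K^{-1/2}$. Let $\pi(u)=\prod_i(u-i/K)$, where the product is over $i\ne i_0$ with $|v_i|>\delta$. Then $\deg\pi<k$, $|\pi|\le1$ on $[0,1]$, and $|\pi(i_0/K)|\ge K^{1-k}$. The identity $\sum_iv_i\pi(i/K)=0$ gives $K^{1/2-k}\le K\delta$, which is false.

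Put $q=k'+1$. For each $J\subset[K']$ of size $q$, choose a unit vector $c$ supported on $J$ such that the last $k'$ coordinates of $Oc$ vanish. The lower block of $\tilde Xc$ is then $a\Gamma v$ for a unit vector $v\in\mathcal W^\perp$. If $J\subset Z_j$, we have $|g_j^\top v|\le\sqrt k\,t$. Counting the pairs $(j,J)$ with $J\subset Z_j$ and using (4.2),
$$\sum_j\binom{|Z_j|}{q}\le\binom{K'}q\,s\,\big(e^{-(k+1)}+o(1)\big).$$
Uniformly in $0\le z\le K'$, we have $\binom zq/\binom{K'}q=(z/K')^q+o(1)$. Jensen's inequality therefore gives
$$\frac1{sr}\sum_j|Z_j|\le e^{-(k+1)/q}+o(1)\le\frac{q}{e(k+1)}+o(1),$$
where the last step uses $e^{-1/y}\le y/e$ for $y>0$. By (4.3) and (4.4),
$$H_{K'}-H(X_*)\ge(k-k')\Big(\frac M{e(k+1)}-A\Big)-o(M).$$
Proposition 3.1(a) excludes $K^+<r+k$. ∎

### 4.3 Proof of Theorem 2.3

Here $nQ(G_0)=D$. For (i), let $X_*$ have no columns, so that $H(X_*)=D=O(M)$, and apply Proposition 3.1(b) with $K=1$.

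For (ii), take $X_*=\sqrt\lambda\,v$, so that $H(X_*)\le A+s\ell=A+o(M)$. Proposition 3.1(c) excludes $K^+=0$, and part (b) excludes $K^+\ge2$. ∎

The arguments of this section use the prior only through Proposition 3.1. So Corollary 2.4 follows once that proposition is checked for the IBP, which we do at the end of Section 5.1.

## 5 Proofs for Section 3

### 5.1 Proof of Proposition 3.1

Write $\Sigma=BB^\top+\sigma^2I$. Let $R$ be the likelihood ratio of the sample under $\Sigma$ against $\Sigma_0$, and let $Z=\int R\,d\Pi$. Let $\Psi=n^{-1}\sum_iY_iY_i^\top-\Sigma_0$. A subscript $S$ denotes restriction to the coordinates in $S$.

If $\mu_i$ are the eigenvalues of $\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$, then
$$-\mathsf E_0\log R=\frac n2\sum_i\Big\{\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big\},\qquad\operatorname{Var}_0\log R=\frac n2\sum_i\frac{\mu_i^2}{(1+\mu_i)^2}.$$
Thus, when $\|\Sigma-\Sigma_0\|=o(1)$,
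$$-\mathsf E_0\log R=(1+o(1))\,nQ(\Sigma-\Sigma_0),\qquad\operatorname{Var}_0\log R\le CnQ(\Sigma-\Sigma_0).\tag{5.1}$$
Steps 2 and 3 below follow the prior mass and testing method of [7]. The later steps reduce the error in the exponent to $o(M)$.

**Step 1: prior weights.** With $\mathsf B$ the beta function, put
$$\nu(m)=\gamma\,\frac{\mathsf B(\alpha+m,\kappa+1+p-m)}{\mathsf B(\alpha,\kappa+1)}=e^{-A}\prod_{i=0}^{m-1}\frac{\alpha+i}{\kappa+p-i}.$$
By Poisson thinning (compare Proposition 3.1 of [10]), a given ordered list of $K$ nonempty column supports, of sizes $m_1,\dots,m_K$, has probability
$$\frac{e^{-\mathsf EK^+}}{K!}\prod_{l=1}^K\nu(m_l).\tag{5.2}$$
Let $\rho=(\alpha+s)/(p+\kappa)=e^{-\ell}\sqrt n$, which tends to zero. For $m\le s$,
$$e^{-A-Cs}\rho^m\le\nu(m)\le e^{-A+Cs}\rho^m.\tag{5.3}$$
The upper bound uses $s\le p/2$. The lower bound uses $\alpha/(\alpha+s)\ge1/(1+Ls)$ and $(\alpha+i)/(\alpha+s)\ge i/s$ for $1\le i<s$.

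For $m\le s$ and $0\le\eta\le1/2$, the inequality $p-s-i\le\kappa+p-m-i$ and the binomial series give
$$\sum_{h\ge0}\binom{p-s}h\nu(m+h)\eta^h\le\nu(m)(1-\eta)^{-(\alpha+m)}\le\nu(m)e^{2\eta(\alpha+s)}.\tag{5.4}$$

**Step 2: the denominator.** We show that, with probability tending to one,
$$Z\ge e^{-H(X_*)-o(M)}.\tag{5.5}$$
Deleting zero columns of $X_*$ increases $H$ by at most $(r+k)\log L=o(M)$. So assume that its $K_*$ columns are nonzero. Note that $\|X_*\|\le C$.

Let $\mathcal U$ be the set where $B$ has the same columns and support as $X_*$, each entry is within $n^{-1/2}$ of that of $X_*$, and $|\sigma^2-\sigma_0^2|\le(np)^{-1/2}$. By (5.2) and (5.3),
$$\log\Pi(\mathcal U)\ge-AK_*-\ell\|X_*\|_0-C(sr+\log p).$$
On $\mathcal U$, the matrix $\Sigma-\Sigma_0$ is within $C\sqrt{sr/n}$ of $X_*X_*^\top-G_0$ in Frobenius norm. Since $sr=o(M)$,
$$nQ(\Sigma-\Sigma_0)=nQ(X_*X_*^\top-G_0)+o(M).$$
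Jensen's inequality gives $\log Z\ge\log\Pi(\mathcal U)+\int\log R\,d\Pi(\cdot\mid\mathcal U)$. By (5.1), the integral has mean $-nQ(X_*X_*^\top-G_0)+o(M)$ and variance $O(M)$. Chebyshev's inequality proves (5.5).

Applying (5.5) to an exact $s\times r_0$ factor of $G_0$ also gives $Z\ge e^{-T}$ with probability tending to one, where $T=C_0rM$ and $C_0$ is a large constant. By Assumption 1, $T=o(p)$ and $r^4T=o(n)$.

**Step 3: localization.** Fix a set $J\subset S^c$ of size $\lfloor T\rfloor+1$. Let $\mathcal V$ consist of all coordinate vectors and all unit vectors supported on $S\cup J$. Put $\varepsilon_0=C_1\sqrt{T/n}$, with $C_1$ large, and define
$$\mathcal F=\Big\{K^+\le T,\ \sup_{v\in\mathcal V}|v^\top(\Sigma-\Sigma_0)v|\le\varepsilon_0\Big\},\qquad\mathcal E=\Big\{\sup_{v\in\mathcal V}|v^\top\Psi v|\le\varepsilon_0/2\Big\}.$$
The event $\mathcal E$ has probability tending to one. This follows from the standard $O(\sqrt{d/n})$ spectral bound for a Gaussian sample covariance in dimension $d\le n$, and a union bound over the $p$ diagonal entries.

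Suppose that $|v^\top(\Sigma-\Sigma_0)v|>\varepsilon_0$ for some $v\in\mathcal V$. On $\mathcal E$, the sample variance in direction $v$ is at most $3L$ and differs from $v^\top\Sigma v$ by at least $\varepsilon_0/2$. Hence
$$\mathsf P_\Sigma(\mathcal E)\le\mathsf P\big(|\chi_n^2/n-1|\ge\varepsilon_0/(8L)\big)\le2e^{-2T}.$$
The Poisson tail gives $\Pi(K^+>T)\le e^{-2T}$. Therefore $\mathsf E_0[1_{\mathcal E}\int_{\mathcal F^c}R\,d\Pi]\le3e^{-2T}$. By Step 2, $\Pi(\mathcal F^c\mid Y)\to0$ in probability.

On $\mathcal F$, some unit vector supported on $J$ is orthogonal to all columns of $B$. Using this vector first, and then the other members of $\mathcal V$, we obtain
$$|\sigma^2-\sigma_0^2|\le\varepsilon_0,\qquad\|B_SB_S^\top-G_0\|\le2\varepsilon_0,\qquad B_{jl}^2\le2\varepsilon_0\quad(j\notin S).\tag{5.6}$$
If $\Sigma_0\in\mathcal C$, the middle bound forces $K^+\ge r_0$. This proves the first assertion of (a).

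**Step 4: the rows outside $S$.** Let $\eta$ be the slab probability of $[-\sqrt{2\varepsilon_0},\sqrt{2\varepsilon_0}]$. Then $\eta\le C(T/n)^{1/4}=o(1/r)$, so $\eta(\alpha+s)=o(s)$.

For $\Xi\in\{0,1\}^{s\times K}$, let $\Phi_\Xi$ be the law of a matrix with independent slab entries on $\Xi$ and zeros elsewhere. Sum over the supports outside $S$, using (5.2)–(5.4) and the last bound in (5.6). For every $K$ and every $f\ge0$, this gives
$$\int_{\mathcal F\cap\{K^+=K\}}f(B_S)\,d\Pi\le e^{-(A-Cs)K}\sum_{\Xi}\rho^{\|\Xi\|_0}\int f\,d\Phi_\Xi .\tag{5.7}$$
There are $2^{sK}$ patterns. Under the hypothesis of (b) we have $s=o(A)$, so taking $f=1$ yields
$$\mathsf E_0\int_{\mathcal F\cap\{K^+\ge K\}}R\,d\Pi\le\sum_{K'\ge K}e^{-(A-Cs)K'}\le e^{-AK+o(M)}\qquad(K\le r+k).$$
By Markov's inequality, the integral is at most $e^s=e^{o(M)}$ times this bound, with probability tending to one. Together with (5.5), this proves (b).

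**Step 5: the likelihood on $S$.** Let $R_S$ be the likelihood ratio of the coordinates in $S$. Under the truth, these are independent of the other coordinates, and integrating the latter out gives $\mathsf E_0[R\mid Y_S]=R_S$. The event
$$\mathcal E_S=\big\{\|\Psi_S\|\le C\sqrt{s/n},\ |\operatorname{tr}\Psi_S|\le s/\sqrt n\big\}$$
depends only on $Y_S$ and has probability tending to one.

Consider a parameter in $\mathcal F$ with $K^+\le r+k$. Put $\Delta=\Sigma_S-\Sigma_{0,S}$ and $\Omega=\Sigma_{0,S}^{-1}-\Sigma_S^{-1}$. By (5.1) and (5.6),
$$\log R_S=-(1+o(1))\,nQ(\Delta)+\tfrac n2\operatorname{tr}(\Omega\Psi_S).$$
We can write $\Omega=cI+\Omega'$ with $\operatorname{rank}\Omega'\le3r\le s/2$. Then $c$ is an eigenvalue of $\Omega$ of multiplicity at least $s/2$, so
$$|c|\sqrt s+\|\Omega'\|_F\le C\|\Omega\|_F\le C\sqrt{Q(\Delta)}.$$
On $\mathcal E_S$, it follows that
$$n|\operatorname{tr}(\Omega\Psi_S)|\le C\sqrt{sr\cdot nQ(\Delta)}\le\ell^{-1/2}nQ(\Delta)+Csr\ell^{1/2}.$$

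Next write $\Delta=\Delta_1+(\sigma^2-\sigma_0^2)I$, where $\Delta_1=B_SB_S^\top-G_0$ has rank at most $3r$. We have $|\operatorname{tr}(\Sigma_{0,S}^{-2}\Delta_1)|\le C\sqrt r\,\|\Delta_1\|_F$. So the cosine of the angle between $\Delta_1$ and $I$, in the inner product defining $Q$, is $O(\sqrt{r/s})$. Thus $Q(\Delta)\ge(1-o(1))Q(\Delta_1)$.

Combining these facts with (5.7), for $K\le r+k$ we obtain
$$\mathsf E_0\Big[1_{\mathcal E_S}\int_{\mathcal F\cap\{K^+=K\}}R\,d\Pi\Big]\le e^{-AK+o(M)}\max_\Xi\,\rho^{\|\Xi\|_0}\int e^{-(1-o(1))nQ(XX^\top-G_0)}\,d\Phi_\Xi(X).\tag{5.8}$$
All error terms are uniform. The case $K=0$, with Markov's inequality and (5.5), proves (c).

**Step 6: a volume bound.** Let $\Sigma_0\in\mathcal C$ and $r_0\le K\le r_0+k$. Put
$$\mathcal X=\{X\in\mathbb R^{s\times K}:nQ(XX^\top-G_0)\le2M\}.$$
By (3.1), the complement of $\mathcal X$ contributes at most $e^{-H_K+o(M)}$ to (5.8).

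Apply Lemma 3.4 to the points of $\mathcal X$, and round the entries of $O$ and $N$ to multiples of $n^{-3}$. This covers $\mathcal X$ by Frobenius balls of radius $C\sqrt{M/n}$. Their number is at most
$$(2n^3+1)^{K^2+sk}=e^{O((r^2+s)\log p)}=e^{o(M)}.$$
Fix $\Xi$ with $d=\|\Xi\|_0\le2sr$. Each ball meets the coordinate subspace of $\Xi$ in a set of $d$-dimensional volume at most
$$\Big(\frac{CM}{nd}\Big)^{d/2}\le n^{-d/2}(C\ell)^{sr}=n^{-d/2}e^{o(M)},$$
where the left side is read as $1$ if $d=0$. Since $\phi$ is bounded, $\rho^d\Phi_\Xi(\mathcal X)\le e^{-\ell d+o(M)}$.

Every $X$ in this subspace satisfies $nQ(XX^\top-G_0)+AK+\ell d\ge H_K$. On $\mathcal X$, the factor $1-o(1)$ in (5.8) changes the exponent by $o(M)$. So (5.8) is at most $e^{-H_K+o(M)}$. Markov's inequality and (5.5) complete the proof of (a).

**The two-parameter IBP.** Formula (5.2) holds with
$$\nu(m)=\omega\,\mathsf B(m,\kappa+1+p-m)=e^{-A}\frac{(m-1)!}{\prod_{i=0}^{m-1}(\kappa+p-i)},\qquad m\ge1 .$$
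Both (5.3) and (5.4) hold for $1\le m\le s$, with $\alpha=0$. A column that vanishes on $S$ contributes at most $e^{-A}\sum_{h\ge1}\eta^h/h\le e^{-A}$ in Step 4, so (5.7) is unchanged. Finally, $\mathsf EK^+\le L(1+\log p)=o(M)$, which suffices in Steps 2 and 3. ∎

### 5.2 Proof of Proposition 3.2

We build $U$ by merging groups of coordinates. Each group carries a unit vector, supported on the group, of which the restriction of $w$ is a multiple. Start with the singletons and their coordinate vectors.

When two groups are merged, their vectors span a plane containing the restriction of $w$ to the union. Choose an orthonormal basis $(v,u)$ of this plane such that the restriction is a multiple of $v$. Assign $v$ to the union and make $u$ a column of $U$. After $K-1$ merges the remaining group vector is $\pm w$, so the columns of $U$ are an orthonormal basis of $w^\perp$.

Order the coordinates uniformly at random. Merge consecutive singletons into pairs, consecutive pairs into groups of four, and so on, and merge the leftover groups at the end. For each $h=2^i\le K$, this produces $\lfloor K/h\rfloor$ columns, each supported in a uniformly random set of size $h$.

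Consider a row of $X$ with $xK$ zeros. Comparing sampling with and without replacement, a random set of size $h$ lies within those zeros with probability at least $x^h-h^2/K$. The expected number of zeros in the same row of $XU$ is therefore at least
$$\sum_{h=2^i,\ 2\le h\le\sqrt K}\Big(\frac Khx^h-h-1\Big)\ge KF(x)-C\sqrt K .$$
So the row gains at most $K(x-F(x))+C\sqrt K\le c_*K+C\sqrt K$ nonzero entries in expectation. Summing over the rows shows that some ordering satisfies the claim. ∎

### 5.3 Proof of Proposition 3.3

Let $J$ be a set of columns, and let $d_j$ be the number of nonzero entries of row $j$ in $J$. Choose independent uniform signs $\epsilon_l$ for $l\in J$, and keep row $j$ if $\epsilon_lV_{jl}\ge0$ for all $l\in J$. This happens with probability $2^{-d_j}$.

Two kept rows have a nonnegative inner product on $J$, and hence a negative one on the other $K-1-|J|$ columns. The space $\mathbb R^d$ contains at most $d+1$ vectors with pairwise negative inner products. So at most $K-|J|$ rows are kept, and
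$$\sum_{j=1}^K2^{-d_j}\le K-|J|.$$

Fix an integer $i\ge1$. Since $2^y\ge1+y$ for every integer $y$,
$$2^i(K-|J|)\ge\sum_j2^{i-d_j}\ge K(1+i)-\sum_{l\in J}m_l .$$
Taking $J=\{l:m_l<2^i\}$ gives
$$\sum_l(2^i-m_l)_+\le K(2^i-i-1)=K\sum_{h\ge1}2^{-h}(2^i-2^h)_+ .\tag{5.9}$$

Let $g$ be the piecewise linear interpolant of $m\mapsto x^m$ at the nodes $0,2,4,8,\dots$. By convexity, $g(m)\ge x^m$. Also $g$ is convex and decreases to zero, so
$$g(m)=\sum_{i\ge1}b_i(2^i-m)_+,$$
where $b_i\ge0$ is the jump of its slope at $2^i$. Multiplying (5.9) by $b_i$ and summing over $i$,
$$\sum_lx^{m_l}\le\sum_lg(m_l)\le K\sum_{h\ge1}2^{-h}g(2^h)=KF(x).\qquad∎$$

### 5.4 Proof of Lemma 3.4

Work in a basis where $G_0=\operatorname{diag}(\Lambda,0)$ with $\Lambda\succeq I/L$, and split the rows of $X$ into $X_a$ and $X_b$ accordingly. A rotation of the columns of $X_0$ can be absorbed in $O$, so we may take $X_0=(\Lambda^{1/2},0)^\top$.

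Put $\Lambda_1=X_aX_a^\top$. Each of $\Lambda_1-\Lambda$, $X_bX_a^\top$ and $X_bX_b^\top$ has Frobenius norm at most $\varepsilon$. In particular, $\Lambda_1\succeq I/(2L)$. The rows of $\Lambda_1^{-1/2}X_a$ are orthonormal. Append rows $W$ to complete them to an orthogonal matrix $O$. Then
$$XO^\top=\begin{pmatrix}\Lambda_1^{1/2}&0\\ X_bX_a^\top\Lambda_1^{-1/2}&X_bW^\top\end{pmatrix}.$$
Let $N$ be the second block column, so that $\|N\|\le\|X_b\|\le\sqrt\varepsilon\le1$. The lower left block has Frobenius norm at most $\sqrt{2L}\,\varepsilon$.

Finally, let $E=\Lambda_1^{1/2}-\Lambda^{1/2}$. Taking the Frobenius inner product of $\Lambda_1-\Lambda=\Lambda_1^{1/2}E+E\Lambda^{1/2}$ with $E$ gives $\|E\|_F\le\sqrt L\,\varepsilon$. ∎

## 6 Conclusion

A bounded expected number of features does not by itself make the CIBP count factors correctly. Under Assumption 1, uniform consistency holds when $-\log(\gamma-\mathsf EK^+)$ exceeds $c_*sr\ell$ by a fixed proportion, and fails when it falls short by a fixed proportion. Meeting this requirement costs a factor of order $\sqrt r$ in the strength of a detectable factor.

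Three questions remain open. We have not determined the threshold when $r$ is bounded or proportional to $s$. The constants in Theorem 2.2 differ by a factor of about $e$ for large $k$. The powers of $r$ in our sample size conditions have not been optimized.
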